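# Tail Index Estimation for High-Dimensional Elliptical Copulae With Discrete Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint extremes of an elliptical copula are governed by the tail index $\alpha$ of its spectral variable. Existing semiparametric estimators of $\alpha$ need continuous marginals. We show that three ordered classes per marginal suffice when the dimension $d$ grows. We assume that the middle classes contain the medians, that the unknown latent class boundaries have comparable size, and that the eigenvalues of the unknown correlation matrix are bounded away from zero. The estimator is the unique root of a monotone equation. It is consistent and, under a bias condition, asymptotically normal with an explicit variance. If also the largest eigenvalue is $o(d)$ and the tuning parameter grows, it is asymptotically equivalent to the Hill estimator of the unobserved spectral variables. For normal variance mixtures with second order index $\beta<1$, and $d$ at least a power of the sample size $n$, we find the exact minimax rate for three-class data. In fixed dimension, marginals with finitely many values do not identify $\alpha$, but one continuous and one three-valued marginal do, unless they are perfectly correlated.

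AMS Mathematics Subject Classification: 62G32, 62H12, 62C20, 91G40

Keywords: elliptical copula, Hill estimator, minimax rate, ordinal data, portfolio credit risk, tail dependence

## 1 Introduction

Large losses in a credit portfolio arise when many obligors deteriorate together. In latent variable models the likelihood of such events depends strongly on the copula of the asset returns (see Frey and McNeil [7] and Bassamboo et al. [1]). For an elliptical copula with a regularly varying spectral variable, the tail dependence is determined by the correlations and the tail index $\alpha$ (see Hult and Lindskog [13]). However, the asset returns of most obligors are never observed. A bank records only whether each credit was downgraded, upgraded or left unchanged.

Kostadinov [18], Proposition 3.2, estimates $\alpha$ by a least squares fit of the pairwise tail dependence coefficients, given Kendall's tau. For fixed dimension and absolutely continuous marginals, that proposition asserts uniqueness and consistency of the estimate. It also asserts asymptotic normality, provided the inputs are asymptotically normal at rate $\sqrt n$. Klüppelberg et al. [17] and Krajina [19] obtain limit theorems at the slower rates of extreme value theory, and Einmahl et al. [5] treat general parametric tail models. Bücher et al. [3] extend such rank-based inference to growing dimension. All these methods need continuous marginals, since they use the joint distribution at marginal levels tending to zero.

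We study the following problem: given i.i.d. copies $X^{(1)},\dots,X^{(n)}$ of a $d$-dimensional vector with an elliptical copula, estimate $\alpha$ when the marginals may be discrete. We recover uniqueness, consistency and asymptotic normality from three classes per marginal, under the assumptions of Section 2 and with $d\to\infty$. To our knowledge, no consistent semiparametric estimator was available for such data. The equivalence with the Hill estimator that we prove also applies to continuous marginals, and has no counterpart in the results just cited.

Section 2 describes the model. Section 3 contains the estimator and the main theorem. In Section 4 we show that growth of $d$ is necessary for finite-valued marginals, and that in fixed dimension only one marginal needs to be continuous. In Section 5 we find the minimax rate in a credit rating model.

## 2 Model and preliminary results

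Let $\Sigma$ be a $d\times d$ correlation matrix and let $G$ be standard normal in $\mathbb R^d$. Put $Z=\Sigma^{1/2}G$ and $\chi=|G|/\sqrt d$. We write a general centred elliptical vector without an atom at zero as
$$Y=WZ/\chi,$$
where $W>0$ is independent of $G$. Its spectral variable is $\sqrt d\,W$, and we put $\bar F(w)=P(W>w)$.

Each observed $X_j$ is a non-decreasing function of $Y_j$. Two known cut points divide the range of $X_j$ into three classes, coded as
$$\xi_j=1_{\{Y_j>b_j\}}-1_{\{Y_j<-a_j\}}.$$
The latent thresholds $a_j,b_j$ are unknown. All parameters, including $d$, may depend on $n$. For a fixed constant $K\ge2$ we assume:

- **(A1)** The smallest eigenvalue of $\Sigma$ is at least $1/K$.
- **(A2)** $1/K\le a_j,b_j\le K$ for all $j$.
- **(A3)** $P(\xi_j\ne0)\le K\bar F(1)$ for all $j$.

Condition (A1) allows any number of common factors, provided the specific variances are at least $1/K$. Since $Y$ may be rescaled, (A2) only asks for comparable thresholds on both sides of the median.

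The tuning parameter is an integer $M\ge1$. For $\alpha\in[1/K,K]$ define
$$t=\frac dM,\qquad k=n\bar F(t),\qquad \varepsilon=\sup_{x>0}\frac{|\bar F(t/x)/\bar F(t)-x^\alpha|}{x^{\alpha/2}+x^{\alpha+2}},\qquad \delta=\varepsilon+\frac1t. \tag{2.1}$$
The condition $\varepsilon\to0$ expresses regular variation with index $\alpha$.

**Example 2.1.** Let $W_0$ have a fixed law with a regularly varying tail of index $\alpha$, and let $Y=W_0Z/\chi$ or $Y=W_0Z$.

If all probabilities $P(\xi_j=\pm1)$ lie in a fixed compact subset of $(0,1/2)$, then (A2) and (A3) hold for large $d$. In this case put $B=1$. If instead they are all of the order of some $p_n\to0$, then by regular variation the thresholds have a common order $B\to\infty$. Then (A2) and (A3) hold for $Y/B$.

In both cases $t\to\infty$ implies $\varepsilon\to0$, by uniform convergence and Potter's bounds (see [2], Section 1.5). If $P(W_0>w)=c_0w^{-\alpha}(1+O(w^{-\beta}))$ with $\beta\le2$, then $\varepsilon=O((Bt)^{-\beta})$.

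Unknown continuous marginals can be cut at the empirical $p_n$ and $1-p_n$ quantiles, $p_n\le1/4$, of a preliminary sample whose size is of larger order than $(\log d)/p_n$. By Chernoff's bound the assumptions then hold conditionally on that sample, with probability tending to one. □

For discrete data, the usual identities between the copula and rank correlations fail (see Genest and Nešlehová [9]). Rating data are therefore usually fitted parametrically (see [7] and Gagliardini and Gouriéroux [8]). Another approach is to approximate the latent variables and apply extreme value methods to the approximations (see Heikkilä et al. [11] for elliptical observations and Morozov [21] for panel data). This needs accurate approximations. Our method does not, and it allows $M=1$.

We use the number of coordinates in the middle classes,
$$N=\#\{j:\xi_j=0\}.$$
For large $W$ this count is roughly Poisson, with mean proportional to $1/W$. Regular variation then suggests $P(N=m)\propto\Gamma(m+\alpha)/m!$, with $\Sigma$ and the thresholds entering only through the constant. The use of ratios of mixed Poisson frequencies goes back to Robbins [22]. Similar gamma ratios occur in occupancy problems (see Karlin [15] and Favaro and Naulet [6]).

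The difficulty is that $N$ can also be small because a common Gaussian factor is large. We screen out such observations with the quadratic form
$$Q(x)=\frac{x^\top Tx}{d\operatorname{tr}T},\qquad T=E\,\xi\xi^\top .$$
Let $S$ be the vector of signs of $Z$. For a small fixed $\eta>0$ put
$$\psi(y)=\min\{1,(2-y/\eta)_+\},\qquad A=\{Q(S)\le3\eta\}.$$
Put $\gamma_j=\max(Z_j/b_j,-Z_j/a_j)$ and $N(v)=\#\{j:\gamma_j\le v\}$, so that $N=N(\chi/W)$. Let $D_0<\dots<D_{d-1}$ be the ordered $\gamma_j$. By (A1) we may write $Z=V+K^{-1/2}\tilde G$, where $V$ is Gaussian and $\tilde G$ is an independent standard normal vector. Put $\tau=|V|_1/d$.

Positive constants $c,C$ depend only on fixed parameters such as $K$ and $\eta$. Constants $c_K,C_K$ depend only on $K$. The operator norm is $\|\cdot\|$.

**Lemma 2.2.** *Assume (A1)–(A3) and fix $\theta\ge1$. There is $\eta_0=\eta_0(K,\theta)>0$ such that, for $0<\eta\le\eta_0$ and all large $d$:*

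*(1) $|Q(x)-Q(y)|\le C_K|x-y|_1/d$ for $x,y\in[-1,1]^d$.*

*(2) $EQ(S)\le\|\Sigma\|/d$ and $P(Q(S)\le\eta)\ge c$.*

*(3) $E[1_Ae^{\theta\tau^2}]\le C$.*

*(4) $E[1_AD_l^s]\le C((l+1)/d)^s$ for $0\le l\le d/2$ and $0<s\le K+2$.*

*Proof.* Put $q=\bar F(1)$. On $\{W>1,\ |Z_j|>2K,\ \chi\le2\}$ we have $\xi_j=S_j$. For large $d$ this event has probability at least $c_Kq$. Hence
$$c_Kqd\le\operatorname{tr}T\le Kqd,\qquad |T_{jl}|\le Kq. \tag{2.2}$$
Since $x^\top Tx-y^\top Ty=(x-y)^\top T(x+y)$, we obtain (1).

(2) The matrix $ESS^\top$ has entries $\frac2\pi\arcsin\Sigma_{jl}$. It is a convex combination of entrywise powers of $\Sigma$, and by Schur's inequality each of these has norm at most $\|\Sigma\|$. This gives the first claim.

For the second, fix a small $\zeta>0$ and let $d\ge1/\zeta$. Let $\Sigma_1$ be $\Sigma$ with its eigenvalues truncated at $\zeta d$. Write $Z=Z'+Z''$ with independent Gaussian terms of covariances $\Sigma_1$ and $\Sigma-\Sigma_1$. The variances of $Z'$ are at least $1/K$, so its correlation matrix has norm at most $K\zeta d$. As above, $EQ(\operatorname{sign}Z')\le K\zeta$.

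The rank of $\Sigma-\Sigma_1$ is at most $1/\zeta$. Thus $Z''$ is a linear function of a standard normal vector $G''$ of dimension $\lfloor1/\zeta\rfloor$, with $|Z''_j|\le|G''|$ for all $j$. Given $|G''|\le\zeta$, the signs of $Z_j$ and $Z_j'$ differ with probability at most $\zeta\sqrt K$. By (1), the conditional mean of $Q(S)$ is at most $C_K\zeta$. Choose $\zeta$ so that this is at most $\eta/2$. Markov's inequality gives $P(Q(S)\le\eta)\ge P(|G''|\le\zeta)/2$.

(3) Put $e_j=E[\xi_jZ_j\mid W>1]$. Since $\xi_jZ_j\ge0$, the event used for (2.2) gives $c_K\le e_j\le1$. The variable $\xi_j$ depends on $G$ only through $Z_j$ and $|G|$. By symmetry, $E[\xi_jG\mid W>1]$ is therefore $e_j$ times the $j$-th column of $\Sigma^{1/2}$. Bessel's inequality gives
$$x^\top Tx\ge q\,|\Sigma^{1/2}(e\circ x)|^2,$$
where $\circ$ is the entrywise product. On $A$ we thus have $|\Sigma^{1/2}(e\circ S)|^2\le3K\eta d^2$.

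Let $\Pi$ project on the eigenspaces of $\Sigma$ with eigenvalues above $\eta d$. On $A$,
$$c_K|Z|_1\le\langle e\circ S,Z\rangle\le\sqrt{3K\eta}\,d\,|\Pi G|+\sqrt d\,|(I-\Pi)Z|.$$
Since $\tau\le|Z|_1/d+|\tilde G|/\sqrt d$, it follows that on $A$
$$\tau^2+(|Z|_1/d)^2\le C_K\big(G^\top HG+|\tilde G|^2/d\big),\qquad H=\eta\Pi+(I-\Pi)\Sigma/d.$$
The matrix $H$ has trace at most 1 and norm at most $\eta$. Hence $E\exp(uG^\top HG)\le e^{2u}$ for $0\le u\le1/(4\eta)$. The same bound holds for $|\tilde G|^2/d$ when $u\le d/4$. For small $\eta$ and large $d$, the Cauchy–Schwarz inequality gives
$$E\big[1_A\exp\{\theta\tau^2+\theta(|Z|_1/d)^2\}\big]\le C. \tag{2.3}$$

(4) At least $d/2$ coordinates satisfy $|V_j|\le2\tau$. Bounding their conditional densities from below, we get
$$E[N(v)\mid V]\ge\Lambda_0v\quad(0<v\le1),\qquad \Lambda_0=c_Kd\,e^{-4K\tau^2}. \tag{2.4}$$
Given $V$, the count $N(v)$ is a sum of independent indicators. For $v\le1$ this yields
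$$P(D_l>v\mid V)\le e^lE[e^{-N(v)}\mid V]\le e^{l-\Lambda_0v/2}.$$
Therefore $E(\Lambda_0\min(D_l,1))^{2s}\le C(l+1)^{2s}$.

For $l\le d/2$ we have $D_l\le2K|Z|_1/d$, and so $D_l\le\min(D_l,1)(1+2K|Z|_1/d)$. Now (4) follows from the Cauchy–Schwarz inequality and (2.3), with $\theta$ enlarged in terms of $K$. □

## 3 Estimation methodology

We first show that, after screening, the small values of $N$ follow a law that depends on $\alpha$ alone. Define
$$\pi_l=\prod_{i=l+1}^M\frac i{i+\alpha}\asymp\Big(\frac{l+1}M\Big)^\alpha,\qquad 0\le l\le M,$$
and
$$\omega=\psi(Q(\xi))1_{\{N\le M\}},\qquad \Omega=1_A1_{\{N\le M\}}.$$

**Lemma 3.1.** *Under the assumptions of Lemma 2.2, let $\delta$ be sufficiently small. Then $\omega\le\Omega$, and for $r=1,2$ and $0\le l\le M$:*

*(1) $E\omega^r\ge c\bar F(t)$ and $E[\Omega1_{\{N\le l\}}]\le C\bar F(t)\,((l+1)/M)^{\alpha/2}$.*

*(2) $|E[\omega^r1_{\{N\le l\}}]-\pi_lE\omega^r|\le C\delta\bar F(t)\,((l+1)/M)^{\alpha/2}$.*

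*Proof.* Put $\varphi=\psi(Q(S))^r$, $\mu_l=E[\varphi D_l^\alpha]$ and $\nu_l=E[1_AD_l^{\alpha+2}]$, with $\nu_{-1}=0$. We derive a recursion for $\mu_l$ by leaving out one coordinate, as in the Stein–Chen method [4].

Let $N_j(v)$ be the count $N(v)$ without coordinate $j$. Given the other coordinates of $Z$, the variable $Z_j$ has a normal density $f$ with variance at least $1/K$, so $|f'|\le K$. Also, $\varphi$ takes two values $\varphi_\pm$ according to the sign of $Z_j$. The conditional law of $\gamma_j$, weighted by $\varphi$, has density
$$g_j(v)=\varphi_+b_jf(b_jv)+\varphi_-a_jf(-a_jv).$$
By Lemma 2.2 (1), $\max(\varphi_+,\varphi_-)\le1_A$ for large $d$. Hence
$$\Big|vg_j(v)-\int_0^vg_j\Big|\le Cv^21_A. \tag{3.1}$$

Let $1\le l\le M$. Almost surely,
$$D_{l-1}^\alpha=\sum_j\gamma_j^\alpha1_{\{N_j(\gamma_j)=l-1\}},\qquad l\,1_{\{N(v)=l\}}=\sum_j1_{\{\gamma_j\le v,\ N_j(v)=l-1\}}.$$
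Since $N(v)=l$ exactly when $D_{l-1}\le v<D_l$, we obtain
$$\alpha\mu_{l-1}-l(\mu_l-\mu_{l-1})=\sum_jE\int_0^\infty\alpha v^{\alpha-1}\Big(vg_j(v)-\int_0^vg_j\Big)1_{\{N_j(v)=l-1\}}\,dv.$$
The indicator vanishes unless $D_{l-2}\le v<D_l$, where $D_{-1}=0$. By (3.1),
$$|(l+\alpha)\mu_{l-1}-l\mu_l|\le Cd\,(\nu_l-\nu_{l-2}).$$
Divide by $l\pi_l=(l+\alpha)\pi_{l-1}$ and sum over $l$. Summation by parts and Lemma 2.2 (4) give
$$\max_{l\le M}\Big|\frac{\mu_l}{\pi_l}-\mu_M\Big|\le CdM^\alpha\sum_{l=1}^M\frac{\nu_l-\nu_{l-2}}{l^{\alpha+1}}\le CdM^\alpha\frac M{d^{\alpha+2}}=Ct^{-\alpha-1}. \tag{3.2}$$
Moreover, $P(D_M\le v)\le EN(v)/M\le Ktv$. Together with Lemma 2.2 (2), this shows $\mu_M\ge ct^{-\alpha}$.

We now pass to the data. Put $\Delta_l=D_l/\chi$, so that $N\le l$ exactly when $W>1/\Delta_l$. The pair $(S,\Delta_l)$ is a function of $G/|G|$ and is independent of $\chi$. Thus $E[\varphi\Delta_l^s]=E[\varphi D_l^s]/E\chi^s$, and likewise with $1_A$ in place of $\varphi$. Here $E\chi^s\asymp1$. Applying (2.1) with $x=t\Delta_l$, and then Lemma 2.2 (4), we get
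$$\frac{E[\varphi1_{\{N\le l\}}]}{\bar F(t)}=\frac{t^\alpha\mu_l}{E\chi^\alpha}+O\Big(\varepsilon\Big(\frac{l+1}M\Big)^{\alpha/2}\Big). \tag{3.3}$$
The same calculation with $1_A$ gives the upper bound in (1).

On $\{N\le M\}$ we have $|\xi-S|_1\le M$, so $|Q(\xi)-Q(S)|\le C/t$. Hence $\omega\le\Omega$ and $|\omega^r-\varphi1_{\{N\le M\}}|\le C\Omega/t$. The remaining claims follow from (3.2) and (3.3). □

We fit the distribution function $(\pi_l)$ by weighted maximum likelihood. Let $N_i$ be the count of the $i$-th observation, and put
$$\hat Q(x)=\frac{\sum_i\langle x,\xi^{(i)}\rangle^2}{d\sum_i|\xi^{(i)}|^2},\qquad w_i=\psi(\hat Q(\xi^{(i)}))1_{\{N_i\le M\}},\qquad h_a(m)=\sum_{l=m}^M\frac a{l+a}-1,$$
with $0/0=0$. The estimator $\hat\alpha$ is the solution $a>0$ of
$$\Psi(a):=\sum_{i=1}^nw_ih_a(N_i)=0. \tag{3.4}$$
Its variance is described by
$$\hat k=\frac{(\sum_iw_i)^2}{\sum_iw_i^2},\qquad I_M(\alpha)=\sum_{l=1}^M\frac{\alpha l\,\pi_l}{(l+\alpha)^2}.$$
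We compare it with the Hill estimator [12] of the unobserved $W_1,\dots,W_n$:
$$\tilde\alpha=\frac{\#\{i:W_i>u\}}{\sum_i\log_+(W_i/u)},\qquad u=\frac1{\sqrt{2\pi}\,M}\sum_{j=1}^d(a_j+b_j)\asymp t.$$

**Theorem 3.2.** *Assume (A1)–(A3) and $\alpha\in[1/K,K]$, and fix $0<\eta\le\eta_0(K,1)$. Let $k\to\infty$ and $\delta\to0$ as $n\to\infty$; in particular, $d/M\to\infty$.*

*(1) Equation (3.4) has exactly one solution if and only if $\sum_iw_iN_i>0$ and $\sum_iw_i(M-N_i)>0$. This event has probability tending to one.*

*(2) The estimator is consistent, and $\hat\alpha-\alpha=O_P(k^{-1/2}+\delta)$.*

*(3) If $\sqrt k\,\delta\to0$, then*
$$\sqrt{\hat k\,I_M(\alpha)}\;\frac{\hat\alpha-\alpha}\alpha\xrightarrow{d}\mathcal N(0,1).$$
*Here $ck\le\hat k\le Ck$ with probability tending to one, $c\le I_M(\alpha)\le C$, and $I_M(\alpha)\to1$ if $M\to\infty$.*

*(4) If $\sqrt k\,\delta\to0$, $M\to\infty$ and $\|\Sigma\|=o(d)$, then $\sqrt k\,(\hat\alpha-\tilde\alpha)\xrightarrow{P}0$.*

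*Proof.* (1) If some $w_i$ is positive, $\Psi$ is continuous and strictly increasing. Its limits at $0$ and $\infty$ are $-\sum_iw_i1_{\{N_i\ge1\}}$ and $\sum_iw_i(M-N_i)$. This proves the criterion. The probability statement is proved with (2).

(2) Put $\ell(m)=1+\log((M+1)/(m+1))$. For $a\in[1/(2K),2K]$ and $m\le M$ we have $|h_a(m)|+|\partial_ah_a(m)|\le C\ell(m)$ and $|\partial_a^2h_a(m)|\le C$. Lemma 3.1 (1) gives
$$E[\Omega\,\ell(N)^4]\le C\bar F(t). \tag{3.5}$$

We first replace the estimated weights. Let $\hat T=n^{-1}\sum_i\xi^{(i)}\xi^{(i)\top}$ and $q=\bar F(1)$. By (A3), the Frobenius norm and the trace of $\hat T-T$ both have second moment at most $Kqd^2/n$. By (2.2),
$$\sup_{x\in[-1,1]^d}|\hat Q(x)-Q(x)|=O_P((nq)^{-1/2}).$$
For each fixed $x$ we eventually have $q\ge\bar F(t/x)=(x^\alpha+o(1))\bar F(t)$. Hence $nq/k\to\infty$. With probability tending to one, $w_i\le\Omega_i$ for all $i$. Thus (3.5) yields
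$$\sum_i|w_i-\omega_i|\,\ell(N_i)=o_P(\sqrt k). \tag{3.6}$$

Let $E_\pi$ denote expectation under the distribution function $(\pi_l)$, whose mass at $m$ is $\pi_m\alpha/(m+\alpha)$. The derivative of the logarithm of this mass in $\alpha$ is $-h_\alpha(m)/\alpha$. Hence $E_\pi h_\alpha=0$. Differentiating this identity gives
$$E_\pi h_\alpha^2=\alpha E_\pi\partial_\alpha h_\alpha=I_M(\alpha).$$
The bounds on $I_M$ follow from $\pi_l\asymp((l+1)/M)^\alpha$. Its limit follows from $\pi_l=(l/M)^\alpha(1+O(1/l))$.

Each $g\in\{h_\alpha,h_\alpha^2,\partial_\alpha h_\alpha\}$ satisfies $|g(l)-g(l+1)|\le C\ell(l)/(l+1)$. Summation by parts in Lemma 3.1 (2) therefore gives
$$E[\omega^rg(N)]=E\omega^r\,\big(E_\pi g+O(\delta)\big),\qquad r=1,2. \tag{3.7}$$
By (3.5)–(3.7) and Chebyshev's inequality,
$$\Psi(\alpha)=O_P(\sqrt k+k\delta),\qquad \Psi'(\alpha)=nE\omega\,\big(I_M(\alpha)/\alpha+o_P(1)\big),$$
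and
$$\sum_iw_i^r=nE\omega^r(1+o_P(1)),\qquad nE\omega^r\asymp k. \tag{3.8}$$
Since $|\Psi''|\le C\sum_iw_i$ near $\alpha$, we have $\Psi'\ge ck$ on a neighbourhood of $\alpha$ of fixed radius, with probability tending to one. Thus the root exists and satisfies (2).

(3) By (3.7), $nE[\omega h_\alpha(N)]=o(\sqrt k)$ and $\operatorname{var}(\omega h_\alpha(N))=E\omega^2\,I_M(\alpha)(1+o(1))$. Taylor's formula and (3.6) give
$$\frac{\hat\alpha-\alpha}\alpha=-\frac{\sum_i\omega_ih_\alpha(N_i)}{nE\omega\;I_M(\alpha)}+o_P(k^{-1/2}). \tag{3.9}$$
Lyapunov's condition holds by (3.5). The claim follows from the central limit theorem and (3.8).

(4) For fixed $x>0$ we have $EN(x/u)=xM(1+o(1))$. By (A1), $|\Sigma_{jl}|\le1-1/K$ for $j\ne l$. On this range the bivariate normal density is uniformly Lipschitz in the correlation. Therefore
$$\operatorname{var}N(x/u)\le EN(x/u)+Cx^2t^{-2}\sum_{j\ne l}|\Sigma_{jl}|=o(M^2),$$
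because $\sum_{j,l}|\Sigma_{jl}|\le d(d\|\Sigma\|)^{1/2}=o(d^2)$.

The count $N(v)$ is monotone in $v$, and $\chi\to1$ in probability. So, given $W=uy$, we have $N/M\to1/y$ in probability, locally uniformly in $y>0$. Also $Q(S)\to0$ in probability, by Lemma 2.2 (2). Define
$$h^*=(\alpha\log(W/u)-1)1_{\{W>u\}},\qquad \Upsilon=|\omega h_\alpha(N)-h^*|+|\omega-1_{\{W>u\}}|.$$
We have $h_\alpha(m)=\alpha\log(M/m)-1+o(1)$ when $m/M$ stays away from zero. Thus $\Upsilon\to0$ in conditional probability, uniformly for $y$ in compact subsets of $(0,1)\cup(1,\infty)$.

To treat the other values of $y$, fix a large $J$. By (2.1), the event that $W/u>J$ or $|W/u-1|<1/J$ has probability at most $C(J^{-\alpha}+J^{-1}+o(1))\bar F(t)$. If $W/u<1/J$ and $\Upsilon\ne0$, then $\Omega=1$ and $u\Delta_M>J$. By (2.1) and Lemma 2.2 (4), this has probability at most
$$E\big[1_A\bar F(1/\Delta_M)1_{\{u\Delta_M>J\}}\big]\le C(J^{-2}+\varepsilon)\bar F(t).$$
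Letting $n\to\infty$ and then $J\to\infty$, we get $P(\Upsilon>\zeta)=o(\bar F(t))$ for every $\zeta>0$. Both $P(\Upsilon\ne0)$ and $E\Upsilon^4$ are $O(\bar F(t))$, by (2.1) and (3.5). The Cauchy–Schwarz inequality now gives $E\Upsilon^2=o(\bar F(t))$ and $E\omega\sim\bar F(u)$.

By (2.1),
$$Eh^*=\alpha\int_1^\infty\bar F(uy)\frac{dy}y-\bar F(u)=O(\varepsilon\bar F(t)).$$
Hence $\sum_i(\omega_ih_\alpha(N_i)-h_i^*)$ has mean $o(\sqrt k)$ and variance $o(k)$. Finally,
$$\frac{\tilde\alpha-\alpha}\alpha=-\frac{\sum_ih_i^*}{\alpha\sum_i\log_+(W_i/u)}=-\frac{\sum_ih_i^*}{n\bar F(u)}+o_P(k^{-1/2}).$$
Comparison with (3.9) proves (4). □

The derivative of $I_M$ is bounded on compact subsets of $(0,\infty)$, uniformly in $M$. We may therefore insert $\hat\alpha$ in the variance.

**Algorithm 3.3.**

*(1) Code each marginal in three classes and compute the counts $N_i$.*

*(2) Choose $M$ and compute the weights $w_i$.*

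*(3) Solve (3.4) by bisection.*

*(4) Report $\hat\alpha$ with standard error $\hat\alpha\,(\hat kI_M(\hat\alpha))^{-1/2}$.*

**Remark 3.4.** Consider continuous marginals with the second order tail of Example 2.1. Then $k\asymp n(Bt)^{-\alpha}$, and the bias condition holds if $k=o(n^{2\beta/(\alpha+2\beta)})$ and $M\sqrt k=o(d)$. The first requirement is the usual one for the Hill estimator. For $\|\Sigma\|=o(d)$ and $M\to\infty$, part (4) says that not knowing the marginals and $\Sigma$ then costs nothing to first order. Estimation of $\alpha$ through the radii, as in [11] and [16], requires the observations themselves to be elliptical. □

**Remark 3.5.** The least squares criterion of [18] can have two minimizers, so its uniqueness assertion needs further assumptions. The criterion fits
$$\lambda(a,x)=\int_x^{\pi/2}\cos^as\,ds\Big/\int_0^{\pi/2}\cos^as\,ds,\qquad x=\pi(1-\hat\tau_{jl})/4,$$
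to estimates $\hat\lambda_{jl}$. Take $d=3$, $\hat\tau_{13}=\hat\tau_{23}=0$, $\hat\lambda_{13}=\hat\lambda_{23}=1/4$ and $\hat\lambda_{12}=y\in[1/2,3/4]$. Half the criterion equals
$$(\lambda(a,x)-y)^2+2(\lambda(a,\pi/4)-1/4)^2.$$
For small $\zeta$, choose $a_0$ with $\lambda(a_0,\pi/4)<\zeta$. Then take $\hat\tau_{12}$ so close to 1 that $\lambda(a_0,x)>1-\zeta$.

Up to $O(\zeta)$, the infima over $(0,a_0]$ and $[a_0,\infty)$ are $(1-y)^2$ and $1/8$, and the values at $0$, $a_0$ and $\infty$ are at least $3/16$. By continuity the two infima coincide for some $y$. They are then attained on both sides of $a_0$. □

## 4 Alternative estimation in fixed dimension

Theorem 3.2 replaces continuity of the marginals by growth of $d$. For finite-valued marginals this cannot be avoided.

**Proposition 4.1.** *Fix $d$ and $\Sigma$. Let each $X_j$ be a fixed function of $Y_j$ with finitely many values, and let $W$ have a regularly varying tail of index $\alpha>0$. For every $\alpha'>0$, some spectral variable with tail index $\alpha'$ gives the same law of $X$.*

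*Proof.* Let $p(w)$ be the probability vector of $X$ given $W=w$, and put $\bar p=Ep(W)$. Let $\mathcal E$ be the smallest affine space that contains $p(W)$ almost surely. Let $\mathcal C$ be the convex hull of those $p(w)$ that lie in $\mathcal E$. Then $\bar p$ is interior to $\mathcal C$ relative to $\mathcal E$, since otherwise a separating hyperplane in $\mathcal E$ would contain $p(W)$ almost surely.

Let $\nu$ be the probability measure with density proportional to $w^{\alpha-\alpha'}1_{\{w>1\}}$ with respect to the law of $W$. By Karamata's theorem it exists and has tail index $\alpha'$. For small $\zeta>0$, the vector $(\bar p-\zeta\int p\,d\nu)/(1-\zeta)$ lies in $\mathcal C$. It therefore equals $\int p\,d\nu_0$ for a finitely supported law $\nu_0$. The law $\zeta\nu+(1-\zeta)\nu_0$ has the required properties. □

On the other hand, one continuous marginal is enough. Consider a pair
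$$Y_1=R\big(\rho\sin\vartheta+\sqrt{1-\rho^2}\cos\vartheta\big),\qquad Y_2=R\sin\vartheta,$$
where $\vartheta$ is uniform on $[0,2\pi)$ and independent of $R>0$. Let $X_1$ have a continuous distribution function $F_1$. Of $X_2$ we use only the indicator $J=1_{\{a<Y_2<b\}}$ of a middle class, where $a<b$ are finite and unknown. Put
$$B(v)=P(F_1(X_1)\le v,\ J=1).$$
Let $r_i$ be the rank of $X_1^{(i)}$, and let $\bar r$ be the mean of $r_i/m$ over all $i$ with $r_i\le m$ and $J_i=1$. Define
$$\check\alpha=\frac{1-\bar r}{2\bar r-1}.$$

**Proposition 4.2.** *Let $|\rho|<1$ and let $R$ have a regularly varying tail of index $\alpha>0$. Suppose $v=m/n\to0$ and $k'=nB(v)\to\infty$. Then $\check\alpha\xrightarrow{P}\alpha$. If also $P(R>r)=c_0r^{-\alpha}(1+O(r^{-\beta}))$ with $0<\beta\le1$, and $\sqrt{k'}\,v^{\beta/\alpha}\to0$, then*
$$\sqrt{k'}\,(\check\alpha-\alpha)\xrightarrow{d}\mathcal N\Big(0,\frac{\alpha^2(\alpha+1)(2\alpha+1)^2}{3\alpha+1}\Big).$$

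*Proof.* On $\{J=1\}$ the variable $Y_2$ is bounded. For large $y$, the event $\{Y_1\le-y,\ J=1\}$ thus lies between two events $\{R>r,\ \cos\vartheta<0,\ J=1\}$ with $r=y/\sqrt{1-\rho^2}+O(1)$. Such an event has probability
$$\frac1{2\pi}E\Big[\Big(\arcsin\frac bR-\arcsin\frac aR\Big)1_{\{R>r\}}\Big]=\frac{b-a}{2\pi}\,E[R^{-1}1_{\{R>r\}}]\,(1+O(r^{-2})).$$
This is regularly varying with index $-\alpha-1$, while $P(Y_1\le-y)$ has index $-\alpha$. Hence $B$ is regularly varying at zero with index $\theta=1+1/\alpha$. Under the second order assumption, the same formulas give $B(v)=cv^\theta(1+O(v^{\beta/\alpha}))$. In either case $k'=o(m)$.

Put $U_i=F_1(X_1^{(i)})$. The number of $i$ with $U_i\le v$ and $J_i=1$ is $k'(1+o_P(1))$. Given this index set, its values $U_i/v$ are i.i.d. with distribution function $B(vx)/B(v)\to x^\theta$. Their average $\bar U$ therefore tends to $\theta/(\theta+1)=(\alpha+1)/(2\alpha+1)$. Under the additional assumptions, $\bar U$ is asymptotically normal around this value, with variance $\theta/(k'(\theta+1)^2(\theta+2))$.

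The maximal inequality for the uniform empirical process gives $|r_i-nU_i|=O_P(\sqrt m)$, uniformly over all $i$ with $r_i\le m$ or $U_i\le v$. Put $\zeta=(k'm)^{-1/4}$. With probability tending to one, $|r_i/m-U_i/v|\le\zeta$ for these $i$. The index sets defining $\bar r$ and $\bar U$ then differ only where $J_i=1$ and $|U_i/v-1|\le\zeta$.

The expected number of such indices is $o(k')$. Under the additional assumptions it is $O(k'(\zeta+v^{\beta/\alpha}))=o(\sqrt{k'})$. Thus $\bar r-\bar U$ is $o_P(1)$ in the first case and $o_P(k'^{-1/2})$ in the second. The delta method completes the proof. □

Every pair of coordinates allowed in [18], Proposition 3.2, satisfies the assumptions for consistency here. When both marginals are continuous, however, $\check\alpha$ discards information, and we claim no gain in rate over [17] or [19].

## 5 Application to credit risk

Let the asset returns of $d$ obligors be $Y=W_0Z$, where the common shock $W_0>0$ is independent of $Z$. This includes the factor model of [18], Section 6. In each of $n$ independent periods we observe only the migration vector $\xi$.

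For $0<\beta\le1$, let $\mathcal H(K,\beta)$ consist of the models that satisfy (A1), (A2) and, for some $\alpha,c_0\in[1/K,K]$,
$$|P(W_0>w)-c_0w^{-\alpha}|\le Kw^{-\alpha-\beta},\qquad w>0. \tag{5.1}$$
If $W_0$ were observed, the optimal rate would be $n^{-\beta/(\alpha+2\beta)}$ (see Hall and Welsh [10]). For migration data the relevant quantities are
$$x_n=nd^{-\alpha-2\beta},\qquad r_n=n^{-\beta/(\alpha+2\beta)}+\big(d\log(e+x_n)\big)^{-\beta}.$$

We define two estimators that do not require knowledge of $\alpha$. Write $w_i(M)$ for the weights at level $M$. Let $\hat M$ be the smallest $M\in\{1,2,4,\dots\}$ with $\sum_iw_i(M)\ge(d/M)^{2\beta}$. Let $\hat\alpha_1$ solve (3.4) at level $\hat M$.

For the second estimator put $\hat x=d^{-2\beta}\sum_iw_i(1)$. If $\hat x<1$, set $\hat\alpha_2=\hat\alpha_1$. Otherwise fix an integer $\kappa\ge2K+5$ and set
$$M=1+\Big\lfloor\frac{1-\beta}4\log\min(d,\hat x)\Big\rfloor,\qquad \hat\alpha_2=\frac{\sum_iw_i(M)\,\tilde g(N_i)}{\sum_iw_i(M)\,g(N_i)}, \tag{5.2}$$
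where
$$g(m)=(-1)^m\binom{M-1+\kappa}{m+\kappa},\qquad \tilde g(m)=m\,\big(g(m-1)-g(m)\big).$$
Gaining a logarithm by polynomial weights, and proving optimality by moment matching, follows ideas of Jiao et al. [14] and Wu and Yang [24].

**Theorem 5.1.** *Fix $K$ and $0<\beta\le1$, and let $\eta>0$ be small enough in terms of $K$ and $\beta$.*

*(1) If $d\to\infty$, then $\hat\alpha_1-\alpha=O_P(n^{-\beta/(\alpha+2\beta)}+d^{-\beta})$, uniformly over $\mathcal H(K,\beta)$.*

*(2) If $\beta<1$ and $\log n=O(\log d)$, then $\hat\alpha_2-\alpha=O_P(r_n)$, uniformly over $\mathcal H(K,\beta)$.*

*(3) Fix $\alpha>0$, and let $K$ be large enough in terms of $\alpha$ and $\beta$. For all $n\ge1$ and $d\ge2$, the class $\mathcal H(K,\beta)$ contains two models with indices $\alpha$ and $\alpha+\sigma$, where $\sigma\ge cr_n$, with the following property. Every estimator based on $\xi^{(1)},\dots,\xi^{(n)}$ has error at least $\sigma/2$ with probability at least $1/4$ in one of them.*

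*Proof.* For (1) and (2) we argue along an arbitrary sequence of models. The variable $W=W_0\chi$ satisfies (5.1) with other constants. Hence (A3) holds with a larger $K$, which we use in Lemma 2.2. For large $t$ we have $\bar F(t)\asymp t^{-\alpha}$ and $\delta\le Ct^{-\beta}$.

(1) Put $t_*=n^{1/(\alpha+2\beta)}$ and $t_\circ=\min(d,t_*)$, and fix a large $J$. By (3.8), the following two statements hold with probability tending to one. The inequality defining $\hat M$ is satisfied at the smallest power of two with $d/M\le t_\circ/J$. It fails at the largest power of two with $d/M\ge Jt_*$, if there is one.

The left side of that inequality increases in $M$ and the right side decreases. Thus $t_\circ/(2J)\le d/\hat M\le Jt_\circ$ with probability tending to one. This leaves a bounded number of deterministic values of $M$. For each of them $k\ge ct_*^{2\beta}$, and Theorem 3.2 (2) gives the error $O_P(t_\circ^{-\beta})$.

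(2) We first approximate the law of $N$ by a Poisson mixture, for deterministic $M=O(\log d)$. Put $v=1/W_0$, so that $N=N(v)$. Given $(V,v)$, the events $\{\xi_j=0\}$ are independent. Their probabilities are $p_j=\lambda_jv+O(v^2)$, where $\lambda_j\le C$ depends on $V$. By (2.4), the sum $\Lambda=\sum_j\lambda_j$ satisfies $\Lambda_0\le\Lambda\le Cd$. Put
$$\iota=\frac{1-\beta}{4K+8},\qquad \mathcal G=\{4K\tau^2\le\iota\log d\},\qquad v_0=d^{2\iota-1}.$$
Let $\bar\varphi=E[\psi(Q(S))\mid V]$ and $H(\lambda)=E[\bar\varphi\,1_{\mathcal G}1_{\{\Lambda v<\lambda\}}]$.

Lemma 2.2 (3) with large $\theta$ gives $P(A\setminus\mathcal G)\le Cd^{-K-1}$ and $E[1_A\Lambda^{-s}]\le Cd^{-s}$ for $0<s\le K+1$. With (5.1) and Lemma 2.2 (2), we obtain
$$H(\lambda)=c_*\lambda^\alpha+O\big((\lambda/d)^{\alpha+\beta}\big)\quad(\lambda>0),\qquad c_*\asymp d^{-\alpha}. \tag{5.3}$$
We claim that, uniformly in $m\le M$,
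$$E[\omega1_{\{N=m\}}]=\int e^{-\lambda}\frac{\lambda^m}{m!}\,dH(\lambda)+O\big(d^{-\alpha-(1+\beta)/2}\big). \tag{5.4}$$

Since $\omega\le1_A$, the complement of $\mathcal G$ is negligible. On $\mathcal G\cap\{v>v_0\}$, both the conditional mean of $N$ and $\Lambda v$ are at least $cd^\iota$. This event therefore contributes at most $\exp(M-cd^\iota)$ to either side.

Now let $v\le v_0$. By Le Cam's inequality [20], a sum of independent indicators is within total variation distance $\sum_jp_j^2$ of the Poisson law with the same mean. So the conditional law of $N$ is within $Cdv^2$ of the Poisson law with mean $\Lambda v$.

Condition further on the set of the $m$ middle coordinates. The other signs remain independent, and the law of each changes by at most $Cv$ in total variation. By Lemma 2.2 (1), the conditional mean of $\psi(Q(\xi))$ is $\bar\varphi+O(v+M/d)$. The total error is at most
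$$Cv_0^\alpha\,(dv_0^2+v_0+M/d)\le Cd^{-\alpha-1+(2\alpha+4)\iota}.$$
This proves (5.4).

Next put $f(\lambda)=\sum_mg(m)e^{-\lambda}\lambda^m/m!$. The same transform of $\tilde g$ is $-\lambda f'(\lambda)$. We have $f(\lambda)=e^{-\lambda}L_{M-1}^{(\kappa)}(\lambda)$, with $L_{M-1}^{(\kappa)}$ a Laguerre polynomial. Its Bessel representation (Szegő [23], Theorem 5.4) reads
$$f(\lambda)=A_M\,E\mathcal J(\lambda\zeta),\qquad \mathcal J(y)=y^{-\kappa/2}J_\kappa(2\sqrt y),\qquad A_M=\frac{(M-1+\kappa)!}{(M-1)!}\ge1,$$
where $\zeta$ has the gamma law with shape $M+\kappa$ and scale 1.

Differentiating $\mathcal J$ changes its sign and raises $\kappa$ by one, and $|\mathcal J(y)|\le\min(1,y^{-\kappa/2})$. Hence $\int_0^\infty y^{\alpha+\beta}(|\mathcal J'|+y|\mathcal J''|)\,dy\le C$. Weber's integral gives
$$\int_0^\infty y^{\alpha-1}\mathcal J(y)\,dy=\frac{\Gamma(\alpha)}{\Gamma(\kappa+1-\alpha)}.$$
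Also $E\zeta^{-s}\asymp M^{-s}$ for $s=\alpha$ and $s=\alpha+\beta$. Integrating by parts and using (5.3), we find
$$\int f\,dH=F_*\big(1+O((dM)^{-\beta})\big),\qquad -\int\lambda f'\,dH=\alpha F_*\big(1+O((dM)^{-\beta})\big),$$
where $F_*=c_*\alpha\int_0^\infty\lambda^{\alpha-1}f(\lambda)\,d\lambda\asymp A_M(dM)^{-\alpha}$.

We have $|g|,|\tilde g|\le CM2^M$. Suppose that $x_n$ is bounded away from zero, so that $k\to\infty$. By (5.4), (3.6) and Chebyshev's inequality, the ratio in (5.2) equals
$$\alpha+O_P\Big((dM)^{-\beta}+4^Md^{-\beta}\big(x_n^{-1/2}+d^{-(1-\beta)/2}\big)\Big), \tag{5.5}$$
provided this error tends to zero. Powers of $M$ have been absorbed in $4^M$.

It remains to insert the random level. Passing to subsequences, we may assume that $x_n$ converges in $[0,\infty]$. If $x_n\to0$, then $\hat x\to0$ in probability by Lemma 3.1 (1), and part (1) gives the claim.

Otherwise $\hat x\asymp x_n$ with probability tending to one. The level in (5.2) then lies in a deterministic set of bounded size, on which
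$$M=\frac{1-\beta}4\log\min(d,x_n)+O(1).$$
For these levels the second term in (5.5) is $O(d^{-\beta}(4/e^2)^M)$, which is $O((dM)^{-\beta})$. Moreover $M\asymp\log(e+x_n)$, since $\log n=O(\log d)$. Finally, the event $\hat x<1$ matters only when $x_n$ is bounded, and then part (1) already gives $O_P(r_n)$.

(3) We need an inequality for polynomials $q$ of degree at most $L\ge1$. With $y_0=1/(32L^2)$,
$$\max_{[0,y_0]}|q|\le70\int_{y_0}^1|q(y)|\frac{dy}y. \tag{5.6}$$
To prove it, define a polynomial $\phi$ of degree $L-1$ by $\phi(\sin^2s)=(\sin Ls/(L\sin s))^2$. It satisfies $\phi(0)=1$ and $0\le\phi(y)\le\min(1,1/(L^2y))$ on $[0,1]$.

By Markov's inequality, the derivative of a polynomial of degree $j$ on $[0,1]$ is at most $2j^2$ times its maximum modulus. Thus $\phi\ge15/16$ on $[0,y_0]$. If $m_*=\max_{[0,1]}|q\phi|$, the same inequality gives $|q\phi|\ge m_*/2$ on an interval of length $2y_0$. Hence $m_*y_0/2\le L^{-2}\int_{y_0}^1|q|\,dy/y$, and (5.6) follows.

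Take $0<p_1\le1$, $p_0=y_0p_1$ and $\sigma=c_1p_0^\beta$, with $c_1$ small. Let $f_0(p)=\alpha p^{\alpha-1}$ on $(0,1)$. Define
$$f_1=f_0\cdot(p/p_0)^\sigma\ \text{ on }(0,p_0),\qquad f_1=f_0+\tilde f\ \text{ on }[p_0,p_1],\qquad f_1=f_0\ \text{ on }(p_1,1).$$
The mass removed from $(0,p_0)$ is at most $\sigma p_0^\alpha/\alpha$. Apply (5.6), rescaled to $[0,p_1]$, and the Hahn–Banach theorem in $L^1([p_0,p_1],dp/p)$. They provide $\tilde f$ such that $f_0$ and $f_1$ have equal moments of orders $0,\dots,L$, and
$$|\tilde f(p)|\le70\,\sigma p_0^\alpha/(\alpha p). \tag{5.7}$$
For small $c_1$, the function $f_1$ is a probability density.

Its distribution function $F_1$ equals $c'p^{\alpha+\sigma}$ on $(0,p_0)$, where $c'=\alpha p_0^{-\sigma}/(\alpha+\sigma)\asymp1$. For $p\ge p_0$, comparison of both terms with $p^\alpha$ gives
$$|F_1(p)-c'p^{\alpha+\sigma}|\le C\sigma p^\alpha\big(1+\log(p/p_0)\big)\le Cp^{\alpha+\sigma+\beta}.$$

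Take $\Sigma=I$ and $a_j=b_j=1$. Let $2\Phi(1/W_0)-1$ have density $f_0$ or $f_1$, where $\Phi$ is the standard normal distribution function. Since $2\Phi(v)-1=\sqrt{2/\pi}\,v(1+O(v^2))$, both models belong to $\mathcal H(K,\beta)$ for large $K$. The count $N$ is sufficient. Its laws $P_0,P_1$ are the mixtures of $B_m(p)=\binom dmp^m(1-p)^{d-m}$ with respect to $f_0,f_1$. We bound their chi-square divergence for two choices of $(L,p_1)$.

(a) Let $L=1$ and $p_1=n^{-1/(\alpha+2\beta)}$. By (5.7), the divergence is at most
$$\int(f_1-f_0)^2/f_0\le C\sigma^2p_0^\alpha\le Cc_1^2/n.$$
Here $\sigma\asymp n^{-\beta/(\alpha+2\beta)}$.

(b) Let $L=\min(d,\lceil\log(e+x_n)\rceil)$ and $p_1=L/(24d)$, so that $\sigma\asymp(dL)^{-\beta}$. If $L=d$, then $P_0=P_1$. Otherwise we use
$$P_0(m)=\frac{\alpha\,\Gamma(m+\alpha)\,d!}{m!\,\Gamma(d+\alpha+1)}\ge c\,4^{-m}d^{-\alpha}.$$
Let $B_m^*$ be the maximum of $|B_m|$ on the complex circle $|z|=4p_1$. Then
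$$\sum_m2^mB_m^*\le(1+12p_1)^d\le e^{L/2}.$$
By Cauchy's estimates, $B_m$ differs from its Taylor polynomial of degree $L$ by at most $4^{-L}B_m^*$ on $[0,p_1]$. By (5.7), $\int|f_1-f_0|\le C\sigma p_0^\alpha(1+\log L)\le C\sigma d^{-\alpha}$. Since the moments agree up to order $L$,
$$\sum_m\frac{(P_1(m)-P_0(m))^2}{P_0(m)}\le Cd^\alpha\big(e^{L/2}4^{-L}\sigma d^{-\alpha}\big)^2\le Cc_1^2d^{-\alpha-2\beta}e^{-L}\le\frac{Cc_1^2}n.$$

In both cases the two samples of size $n$ have chi-square divergence at most $e^{Cc_1^2}-1$. For small $c_1$ their total variation distance is at most $1/2$. Every test between them then errs with probability at least $1/4$ in one of the models. Taking the choice with the larger $\sigma$ proves (3). □

**Remark 5.2.** Let $\beta<1$ and $\log n=O(\log d)$. The construction then has $\sigma\log n\to0$, so $r_n$ has the same order at $\alpha$ and at $\alpha+\sigma$. Thus $r_n$ is the minimax rate. In particular, migration data attain the rate for observed shocks if and only if $d$ is at least of order $n^{1/(\alpha+2\beta)}$. □

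## 6 Conclusions

We have studied how far continuity of the marginals can be removed when estimating the tail index of an elliptical copula.

(1) Under (A1)–(A3) and $d\to\infty$, three classes per marginal give a unique and consistent estimator. It is asymptotically normal under a bias condition. If also $\|\Sigma\|=o(d)$ and $M\to\infty$, it is equivalent to the Hill estimator of the latent spectral variables.

(2) In fixed dimension, finite-valued marginals do not identify $\alpha$. One continuous and one three-valued marginal suffice if $|\rho|<1$.

(3) In the credit model with $\beta<1$ and $\log n=O(\log d)$, the minimax rate is $r_n$. We do not determine the exact rate in general for $\beta\ge1$ or for more slowly growing $d$. The screening level $\eta$ depends on the constants of the model class and has not been optimized.
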